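# Asynchronous Trajectory Balance has a sharp staleness threshold under stochastic transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative Trajectory Balance (RTB) is attractive for asynchronous fine-tuning because it learns from stale trajectories without a critic or importance weights. Its off-policy justification requires deterministic transitions, which leaves open how much staleness it tolerates in a random environment. Starting from the identity between on-policy RTB and KL-regularized REINFORCE, we answer this question for the expected training dynamics. For tabular softmax policies, returns in $[0,1]$ and temperature $\alpha$, the optimal policy is locally stable in every finite-horizon MDP if the REINFORCE learning rate times the mean age of the data is at most $2e/(1+e\alpha)$. This holds for every horizon and prior, and the constant $2e$ is optimal as $\alpha\to0$. We also compute the exact critical lag of each MDP, and characterize when a general realizable policy tolerates every lag. Finally, we prove global convergence from the prior under a condition that is tight up to a logarithmic factor.

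## 1 Introduction

Reinforcement Learning (RL) for generative models is increasingly asynchronous: the learner trains on trajectories produced by earlier versions of itself. Squared-residual objectives such as Path Consistency Learning (PCL; Nachum et al., 2017, 2018) and Relative Trajectory Balance (RTB; Venkatraman et al., 2024) suit this regime (Bartoldson et al., 2025). With deterministic transitions, their residual vanishes on every trajectory at the optimum, whichever policy collected it. Recent statistical guarantees (Cao et al., 2026) and convergence guarantees (Hu et al., 2026) are set in such deterministic environments.

Tools, users and simulators make transitions random, and the squared residual is then biased (Nachum et al., 2017). Existing work either changes the algorithm, for instance by learning a dual function (Dai et al., 2018), or records the obstruction. Cao et al. (2026) note that the optimal policy is generally not stationary under a fixed behavior policy, and Zhang (2026) gives a stochastic tool for which the trajectory-level normalizer is wrong. Neither observation decides the asynchronous case, where the behavior policy follows the learner and the optimum remains stationary. To our knowledge, it has been unknown when the unmodified algorithm is stable there.

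In this paper, we settle this question using the correspondence of Deleu et al. (2025): RTB is Trust-PCL, and its on-policy gradient is that of KL-regularized REINFORCE. The first fact identifies the residual at the optimum as a martingale. The second reduces the first-order effect of staleness to a single symmetric matrix. A sharp martingale inequality then gives a threshold that does not depend on the size of the problem.

## 2 Background

### 2.1 KL-regularized Reinforcement Learning with stochastic transitions

We consider a finite acyclic Markov Decision Process (MDP) whose states are all reachable from an initial state $s_0$. Taking action $a_t$ in state $s_t$ yields a random state $s_{t+1}$ and a reward $r_t=r(s_t,a_t,s_{t+1})$. Every trajectory $\tau$ has return $R(\tau)=\sum_t r_t\in[0,1]$. Given a policy $\pi_{\rm prior}$ with full support and a temperature $\alpha>0$, the objective is

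$$J(\theta)=\mathbb E_\theta[R-\alpha\ell_\theta],\qquad \ell_\theta(\tau)=\sum_t\log\frac{\pi_\theta(a_t\mid s_t)}{\pi_{\rm prior}(a_t\mid s_t)},$$

where $\mathbb E_\theta$ refers to the law $P_\theta$ of trajectories under $\pi_\theta$. With $V^\star=0$ at terminal states, the soft values are

$$Q^\star(s,a)=\mathbb E[r+V^\star(s')\mid s,a],\qquad V^\star(s)=\alpha\log\sum_a\pi_{\rm prior}(a\mid s)e^{Q^\star(s,a)/\alpha}.$$

The optimal policy is $\pi^\star=\pi_{\rm prior}\,e^{(Q^\star-V^\star)/\alpha}$. We call

$$N_t=\sum_{k<t}\big(Q^\star(s_k,a_k)-r_k-V^\star(s_{k+1})\big)$$

the *bad luck* accumulated before step $t$, and write $N$ for its final value. It is a martingale under every policy, and it vanishes when transitions are deterministic.

Let $\psi_\theta(s,a)=\nabla\log\pi_\theta(a\mid s)$ and $S_\theta(\tau)=\sum_t\psi_\theta(s_t,a_t)$. We assume that $\pi_\theta$ is positive and $C^2$ in $\theta$, and that $\pi_{\theta^\star}=\pi^\star$ for some $\theta^\star$. We define the Fisher matrices

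$$F(s)=\mathbb E_{a\sim\pi^\star(\cdot\mid s)}[\psi_{\theta^\star}\psi_{\theta^\star}^\top],\qquad F(\tau)=\sum_tF(s_t),\qquad F=\mathbb E_{\theta^\star}[F(\tau)],$$

and assume $F\succ0$. These assumptions hold for *tabular* policies, with one softmax logit per state and action, when the logits of each state sum to zero. Training preserves these sums.

### 2.2 Relative trajectory balance with stale data

The Trust-PCL residual of a complete trajectory is $\Delta_{\theta,z}=R-\alpha\ell_\theta-z$. It equals $\alpha$ times the RTB residual, with $z=\alpha\log Z$ (Deleu et al., 2025). Since $\alpha\log(\pi^\star/\pi_{\rm prior})=Q^\star-V^\star$, a telescoping sum gives

$$\Delta_{\theta^\star,z^\star}=-N,\qquad z^\star=V^\star(s_0).\tag{1}$$

On data from $\pi_{\bar\theta}$, the expected update direction is

$$g(\theta,\bar\theta,z)=\mathbb E_{\bar\theta}[\Delta_{\theta,z}S_\theta]=-\alpha\nabla_\theta\mathcal L_{\rm RTB}.$$

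Transition probabilities do not depend on $\theta$, so $S_\theta=\nabla\log P_\theta$. The on-policy identity of Deleu et al. (2025; see also Malkin et al., 2023) therefore holds with stochastic transitions too:

$$g(\theta,\theta,z)=\nabla J(\theta)\quad\text{for every }z.\tag{2}$$

Suppose that the learner takes steps $\eta g$, on data that is $K$ updates old on average. We call $D=\eta K$ the *staleness*. A learning rate $\eta_{\rm RTB}$ on the RTB loss corresponds to $\eta=\eta_{\rm RTB}/\alpha$. In the limit of small steps, training follows

$$\dot\theta(t)=\mathbb E_\xi\, g\big(\theta(t),\theta(t-D\xi),z(t)\big),\qquad \dot z(t)=\kappa\,\mathbb E_\xi\mathbb E_{\theta(t-D\xi)}[\Delta_{\theta(t),z(t)}],\tag{3}$$

where $\kappa>0$ is the relative learning rate of $z$. The *age profile* $\xi$ is any bounded nonnegative random variable with mean one. A *fixed lag* is $\xi\equiv1$, and uniform replay from a sliding window is $\xi\sim\mathrm{Unif}[0,2]$.

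By (1) and (2), $(\theta^\star,z^\star)$ is an equilibrium for every $D$. We call it *stable* if it is locally exponentially stable, and *unstable* if it is not Lyapunov stable.

## 3 A sharp staleness threshold

The effect of stale data is governed by the covariance between bad luck and Fisher information,

$$B=\mathbb E_{\theta^\star}[N\,F(\tau)].$$

**Proposition 1 (Bad luck turns staleness into momentum).** *With $x=\theta-\theta^\star$, the linearization of (3) at the optimum is*

$$\dot x(t)=-\alpha Fx(t)+B\big(x(t)-\mathbb E_\xi\,x(t-D\xi)\big),\qquad \dot z=-\kappa(z-z^\star).\tag{4}$$

The proof is in Appendix A. After bad luck the residual is negative, so the learner moves away from whatever the stale policy did. This pushes it further in the direction it was already moving. Mitliagkas et al. (2016) observed momentum from delayed *gradients*. Here the gradient is evaluated at the current parameters, and the momentum disappears if transitions are deterministic.

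Bad luck on a single trajectory can grow linearly with the horizon, even though returns lie in $[0,1]$. Our main result shows that the tabular threshold nevertheless has no dependence on the horizon.

**Theorem 2 (The threshold is $2e$).** *Fix any age profile and any $\kappa>0$.*

*(a) Let $G=\max_\tau\lambda_{\max}(F(\tau))$. The optimum is stable if $DG\le e/(1+e\alpha)$. In particular, for tabular policies it is stable in every MDP whenever*

$$D\le\frac{2e}{1+e\alpha}.$$

*(b) For every $D>2e$ and all sufficiently small $\alpha$, there is an MDP with two actions per state in which the tabular optimum is unstable.*

The proof, in Appendix C, rests on the inequality $\mathbb E_{\theta^\star}[N^+]\le1/e+\alpha$. The extremal MDP is an agent that repeatedly retries an unreliable tool. For a fixed lag, we can also describe each instance exactly.

**Proposition 3 (Critical lag of a given MDP).** *Let $\xi\equiv1$.*

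*(a) If $B\preceq\alpha F/2$, the optimum is stable for every $D$. Otherwise it is unstable for all sufficiently large $D$.*

*(b) For tabular policies, let $n(s)=\mathbb E_{\theta^\star}[N\mid s\in\tau]$ and $f(s)=P_{\theta^\star}(s\in\tau)\,\lambda_{\max}(F(s))$. Define*

$$D_{\rm crit}=\min_{s:\ f(s)>0,\ n(s)>\alpha/2}\ \frac{\arccos\big(1-\alpha/n(s)\big)}{f(s)\sqrt{\alpha\,(2n(s)-\alpha)}},$$

*with $\min\emptyset=\infty$. The optimum is stable for $D<D_{\rm crit}$ and unstable for $D>D_{\rm crit}$.*

Tabular RTB therefore tolerates every lag exactly when no decision is preceded, on average, by more than $\alpha/2$ of bad luck. Appendix B proves the proposition and transfers it to discrete updates with small steps.

### 3.1 Training from the prior

The results above are local. We now consider tabular training *from the prior*, meaning that $\pi_{\theta(t)}=\pi_{\rm prior}$ for $t\le0$ and that $z(0)$ is the expected return of the prior. Let $L=\max_\tau\sum_t\log(1/\pi_{\rm prior}(a_t\mid s_t))$.

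**Theorem 4 (Global convergence).** *There is a universal constant $c>0$ with the following property. If $\alpha\le1$ and, almost surely,*

$$D\xi\le\frac{c}{\log(e+\alpha L)},$$

*then training from the prior converges to $(\theta^\star,z^\star)$ in every MDP.*

This extends the convergence of on-policy regularized softmax policy gradient (Mei et al., 2020) to uncorrected stale data. The horizon and the prior enter only through a logarithm. Up to this logarithm and the value of $c$, the condition cannot be relaxed.

**Proposition 5 (Failure from the prior).** *For every $\alpha\le1/4$, there is an MDP with one coin flip, one binary decision and a uniform prior for which $D_{\rm crit}=8+O(\alpha)$. For every fixed lag $D>D_{\rm crit}$ and every $\kappa>0$, training from the prior does not converge to $\pi^\star$.*

The proofs are in Appendices D and E.

### 3.2 Reinterpreting off-policy corrections

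The closest earlier mechanism we know is due to Arnal et al. (2025), who showed in bandits that off-policy REINFORCE collapses when its baseline exceeds the value of the behavior policy. In (3), the baseline is correct on average, but it is too high *conditionally* on bad luck. Tuning it does not help, since $\kappa$ is absent from the policy equation in (4).

The same calculation shows which corrections remove the threshold. Replace $\psi_\theta$ in $g$ by any $C^1$ vector $w_{\theta,\bar\theta}(s,a)$ that has mean zero under $\pi_{\bar\theta}(\cdot\mid s)$ and equals $\psi_\theta$ when $\bar\theta=\theta$. Two existing devices have this form:

- per-step importance weighting, $(\pi_\theta/\pi_{\bar\theta})\psi_\theta$ (see Bai et al., 2026);
- score centering, $\psi_\theta-\mathbb E_{a\sim\pi_{\bar\theta}}\psi_\theta$ (see *Drift and Distance*, 2026).

Then $N_t$ and the partial sums of $w$ are orthogonal martingales under $P_{\bar\theta}$, as in G-estimation (Robins, 2004). Hence $g(\theta^\star,\bar\theta,z^\star)=0$ for every $\bar\theta$, and the delayed derivative vanishes. Identity (2) still holds, so the linearization becomes $\dot x=-\alpha Fx$, which is stable at every staleness.

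## 4 Conclusion

Viewing RTB both as Trust-PCL and as REINFORCE determines how it behaves with stale data in a stochastic environment. The optimum remains an equilibrium, but bad luck creates momentum. At small temperature, tabular training loses stability in the worst case when the learning rate times the mean age of the data reaches $2e$, whatever the shape of the age distribution.

Our results concern expected gradient updates, and do not cover sampling noise or adaptive optimizers. The constant $2e$ is sharp for local stability. For convergence from the prior with a fixed lag, we locate the worst-case threshold only between $c/\log(e+\alpha L)$ and $8+O(\alpha)$.

## References

- C. Arnal et al. Asymmetric REINFORCE for off-policy reinforcement learning. arXiv:2506.20520, 2025.
- H. Bai, J. Yao, T. Zhang. Enabling token-wise importance sampling in off-policy RLVR with proximal KL regularization. arXiv:2610.18738, 2026.
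- B. Bartoldson et al. Trajectory balance with asynchrony. arXiv:2503.18929, 2025.
- D. Bertsekas, J. Tsitsiklis. *Parallel and Distributed Computation*. Prentice Hall, 1989.
- H. Cao, Y. Yuan, T. Xie. Anatomy of off-policy policy gradient. arXiv:2610.25725, 2026.
- B. Dai et al. SBEED: Convergent reinforcement learning with nonlinear function approximation. ICML, 2018.
- T. Deleu, P. Nouri, Y. Bengio, D. Precup. Relative Trajectory Balance is equivalent to Trust-PCL. arXiv:2509.01632, 2025.
- O. Diekmann, S. van Gils, S. Verduyn Lunel, H.-O. Walther. *Delay Equations*. Springer, 1995.
- *Drift and Distance: When is score centering enough in asynchronous RL?* arXiv:2612.21267, 2026.
- N. Hayes. Roots of the transcendental equation associated with a certain difference-differential equation. *J. London Math. Soc.*, 1950.
- R. Hu, Y. Chen, Z. Li, L. Huang. Towards understanding the training of GFlowNets. arXiv:2610.13711, 2026.
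- N. Malkin et al. GFlowNets and variational inference. ICLR, 2023.
- J. Mallet-Paret. Morse decompositions for delay-differential equations. *J. Differential Equations*, 1988.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.
- I. Mitliagkas, C. Zhang, S. Hadjis, C. Ré. Asynchrony begets momentum, with an application to deep learning. Allerton, 2016.
- O. Nachum, M. Norouzi, K. Xu, D. Schuurmans. Bridging the gap between value and policy based reinforcement learning. NeurIPS, 2017.
- O. Nachum, M. Norouzi, K. Xu, D. Schuurmans. Trust-PCL. ICLR, 2018.
- A. Osękowski. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.
- J. Robins. Optimal structural nested models for optimal sequential decisions. Second Seattle Symposium in Biostatistics, 2004.
- S. Venkatraman et al. Amortizing intractable inference in diffusion models for vision, language, and control. NeurIPS, 2024.
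- Y. Zhang. On KL-regularized policy optimization. arXiv:2610.08963, 2026.

# Appendix

## A Linearization at the optimum

In this section, we prove Proposition 1. All quantities are evaluated at the optimum, and trajectories are padded with zero increments after termination. Write $\psi_t=\psi_{\theta^\star}(s_t,a_t)$ and $\nu_k=N_{k+1}-N_k$. By (1),

$$\partial_{\bar\theta}g=-\mathbb E[NSS^\top]=-\sum_{k,t,t'}\mathbb E[\nu_k\psi_t\psi_{t'}^\top].$$

In the order $\psi_0,\nu_0,\psi_1,\nu_1,\dots$, each variable has mean zero given the preceding history. A term therefore vanishes if its latest factor appears only once, which leaves the terms with $k<t=t'$. Since $N_t$ is a martingale,

$$\partial_{\bar\theta}g=-\sum_t\mathbb E[N_tF(s_t)]=-\mathbb E[NF(\tau)]=-B.$$

Equation (1) and $\mathbb E_\theta N=0$ give $J(\theta)=z^\star-\alpha\,\mathrm{KL}(P_\theta\|P_{\theta^\star})$, whose Hessian at $\theta^\star$ is $-\alpha F$. Differentiating (2) now yields $\partial_\theta g=-\alpha F+B$ and $\partial_zg=0$.

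Finally, the derivatives of $\mathbb E_{\bar\theta}[\Delta_{\theta,z}]$ in $\theta$, $\bar\theta$ and $z$ are $-\alpha\mathbb ES=0$, $-\mathbb E[NS]=0$ and $-1$. This proves (4). ∎

## B Characteristic roots and the critical lag

We use the principle of linearized stability (Diekmann et al., 1995, Chapter VII). An equilibrium of an autonomous $C^1$ equation with bounded delay is locally exponentially stable if all its characteristic roots have negative real part. It is unstable if some root has positive real part. Apart from $-\kappa$, the roots of (4) solve

$$\det\big(\lambda I+\alpha F-(1-\mathbb Ee^{-\lambda D\xi})B\big)=0.\tag{5}$$

We start with the scalar case. The critical value in part (b) is classical (Hayes, 1950), and we include a proof because we also need the location of the roots.

**Lemma 6.** *Let $a>0$, $\beta\in\mathbb R$ and $\chi(\lambda)=\lambda+a-\beta(1-\mathbb Ee^{-\lambda D\xi})$.*

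*(a) If $\beta\le a/2$ or $\beta D\le1$, then $\chi$ has no root with $\operatorname{Re}\lambda\ge0$.*

*(b) Let $\xi\equiv1$ and $\beta>a/2$. Set $\omega=\sqrt{a(2\beta-a)}$ and $D_0=\arccos(1-a/\beta)/\omega$. For $D<D_0$ there is no root with $\operatorname{Re}\lambda\ge0$. For $D>D_0$ there are exactly two roots, counted with multiplicity, in $\{\operatorname{Re}\lambda>0,\ |\operatorname{Im}\lambda|<\pi/D\}$. Moreover $1/\beta<D_0<1/(\beta-a/2)$.*

*Proof.* (a) We have $\chi(0)=a\ne0$. Let $\lambda\neq0$ have $\operatorname{Re}\lambda\ge0$, and put $w=\mathbb Ee^{-\lambda D\xi}$. Then $|w|\le1$ and $|1-w|\le|\lambda|D$. If $\beta\le a/2$, then $|\lambda+a-\beta|>a-\beta\ge|\beta w|$. If $\beta>0$ and $\beta D\le1$, then $|\lambda+a|>|\lambda|\ge\beta|1-w|$. In both cases $\chi(\lambda)\ne0$.

(b) Roots in the closed right half-plane are bounded uniformly in $D$, and there are none for small $D$ by (a). Taking moduli shows that an imaginary root must be $\pm i\omega$. Such a root exists exactly when $\cos\omega D=1-a/\beta$ and $\sin\omega D=\omega/\beta$, that is, when $D=D_0+2\pi j/\omega$ for an integer $j\ge0$. It is simple and crosses to the right, because implicit differentiation gives

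$$\operatorname{Re}\,(d\lambda/dD)^{-1}=\frac1{\omega^2+(a-\beta)^2}>0.$$

Only the crossing with $j=0$ lies in the strip $|\operatorname{Im}\lambda|<\pi/D$. No root lies on the lines $\operatorname{Im}\lambda=\pm\pi/D$, where $\operatorname{Im}\chi=\pm\pi/D$. The root counts follow from the argument principle. The bounds on $D_0$ are $\sin\varphi<\varphi<2\tan(\varphi/2)$ at $\varphi=\omega D_0$. ∎

If $\lambda$ solves (5) with a complex unit null vector $v$, then $\chi(\lambda)=0$ for the real numbers $a=\alpha v^*Fv>0$ and $\beta=v^*Bv$. By Lemma 6(a),

$$\text{the optimum is stable if }B\preceq\alpha F/2\ \text{ or }\ D\lambda_{\max}(B)\le1.\tag{6}$$

**Proof of Proposition 3.** (a) Stability follows from (6). Conversely, suppose that $B\not\preceq\alpha F/2$. Then $Bv=b\,\alpha Fv$ for some $v\ne0$ and $b>1/2$. Put

$$\Pi(\lambda,w)=\det(\lambda I+\alpha F-B+wB).$$

The polynomial $\Pi(0,\cdot)$ is nonzero at $1$, and it vanishes at $1-1/b\in(-1,1)$. By Hurwitz's theorem, for some small $\omega>0$ the polynomial $\Pi(i\omega,\cdot)$ has a root $w_0$ with $|w_0|<1$. Since $\alpha F-B$ is symmetric, $\Pi(i\omega,0)\ne0$. Thus $w_0=e^{-u_0}$ with $\operatorname{Re}u_0>0$.

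Let $\omega_D$ be the multiple of $2\pi/D$ nearest to $\omega$. As $D\to\infty$, the functions $u\mapsto\Pi(i\omega_D+u/D,e^{-u})$ converge locally uniformly to $\Pi(i\omega,e^{-u})\not\equiv0$. For all large $D$ they therefore have a zero $u$ with $\operatorname{Re}u>0$. Then $\lambda=i\omega_D+u/D$ solves (5) and has positive real part.

(b) For tabular policies, $F$ and $B$ are block diagonal over states, and the block of $B$ at $s$ is $n(s)$ times that of $F$. Equation (5) factors into scalar equations with $(a,\beta)=(\alpha f,n(s)f)$, where $f$ ranges over the eigenvalues of that block of $F$. Apply Lemma 6. Since $D_0$ is proportional to $1/f$, the largest eigenvalue $f(s)$ gives the smallest critical lag at $s$. ∎

**Discrete updates.** Consider steps of size $\eta=D/K$ with a lag of exactly $K$ updates. Apart from $1-\eta\kappa$, the nonzero multipliers are the numbers $1+\eta\lambda$ with $\Pi(\lambda,(1+\eta\lambda)^{-K})=0$. A multiplier of modulus at least one has $|\lambda|\le\|\alpha F-B\|+\|B\|$ and $\operatorname{Re}\lambda\ge-\eta|\lambda|^2/2$. Moreover $(1+\eta\lambda)^{-K}\to e^{-\lambda D}$ locally uniformly. By compactness and Hurwitz's theorem, each conclusion above at a given $D$ holds for the discrete iteration once $K$ is large enough.

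## C A sharp bound on bad luck

The next proof uses Burkholder's method of special functions (see Osękowski, 2012). As $\alpha\to0$, the statement becomes an inequality of a classical type for the martingale part of a bounded submartingale. At positive temperature, actions can also decrease the value, and the terms involving $\alpha$ account for this.

**Lemma 7.** *In every MDP, $\mathbb E_{\theta^\star}[N^+]\le1/e+\alpha$.*

*Proof.* Split each step into an action and a transition. Let $X$ be the reward collected so far, plus $V^\star(s_t)$ before the action or $Q^\star(s_t,a_t)$ after it. At termination $X=R$. Every earlier value of $X$ is a mean or a log-mean-exp of its possible next values, so $X\in[0,1]$ throughout.

Let $Y=X+N_t$. The pair $(Y,N_t)$ evolves in two ways:

- A transition leaves $Y$ unchanged and adds a centered increment to $N_t$.
- An action leaves $N_t$ unchanged and adds $A=Q^\star-V^\star$ to $Y$. Here $\mathbb E_{a\sim\pi^\star}e^{-A/\alpha}=\sum_a\pi_{\rm prior}(a\mid s)=1$.

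On the strip $0\le y-n\le1$, define the continuous function

$$\Phi(y,n)=\begin{cases}(1-y+n)\,e^{y-1}+\alpha,&y\le1,\\ n+\alpha\, e^{(1-y)/\alpha},&y\ge1.\end{cases}$$

It is affine in $n$, so transitions preserve its expectation.

For actions, fix $n$ and use the coordinate $w=e^{(1-y)/\alpha}$, whose conditional mean an action preserves. We have

$$\frac{\partial\Phi}{\partial w}=\begin{cases}\alpha\,(y-n)\,e^{(y-1)(1+1/\alpha)},&y<1,\\ \alpha,&y>1.\end{cases}$$

Because $0\le y-n\le1$, this derivative is nondecreasing in $y$, including across $y=1$. It is thus nonincreasing in $w$, so $\Phi$ is concave in $w$. By Jensen's inequality, $\Phi(Y,N_t)$ is a supermartingale.

Next, $\Phi\ge n^+$. For $y\ge1$ this follows from $n\ge y-1\ge0$. For $y\le1$, put $x=y-n\in[0,1]$. Then $(1-x)e^{y-1}$ is nonnegative and at least $(1-x)y\ge y-x=n$.

Initially $N_0=0$ and $Y=z^\star\in[0,1]$. Therefore

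$$\mathbb E[N^+]\le(1-z^\star)e^{z^\star-1}+\alpha\le1/e+\alpha.\qquad∎$$

**Proof of Theorem 2.** (a) For a unit vector $v$ we have $0\le v^\top F(\tau)v\le G$. Hence

$$v^\top Bv\le G\,\mathbb E[N^+]\le G(1/e+\alpha),$$

and (6) applies. For tabular policies, $v^\top F(s)v$ is the variance of $v(s,a)$ under $\pi^\star$. It is at most a quarter of the squared range of $v(s,\cdot)$, hence at most $\|v(s,\cdot)\|^2/2$. A trajectory visits each state at most once, so $G\le1/2$.

(b) Let $\alpha<1$, $k=\lceil1/\alpha\rceil$ and $v=2\alpha\log(1/\alpha)\in(0,1)$. The decision states are $u_1=s_0,u_2,\dots,u_{k+1}$. For $i\le k$, state $u_i$ has two actions:

- *quit* terminates with reward $0$;
- *try* terminates with reward $1$ with probability $1/k$, and otherwise leads to $u_{i+1}$ with reward $0$.

At $u_{k+1}$, both actions terminate with reward $v$, and the prior is uniform. At the other states, set

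$$\pi_{\rm prior}(\text{try})=\frac{e^{v/\alpha}-1}{e^{q/\alpha}-1}\in(0,1),\qquad q=v+\frac{1-v}{k}.$$

Backward induction gives $Q^\star(u_i,\text{try})=q$ and $V^\star(u_i)=v$. It follows that $\pi^\star(\text{quit})\le e^{-v/\alpha}=\alpha^2$. Each failed attempt adds $(1-v)/k$ to the bad luck, so $n(u_{k+1})=1-v\to1$ as $\alpha\to0$. The probability of reaching $u_{k+1}$ lies between $(1-\alpha^2)^k(1-1/k)^k$ and $(1-1/k)^k$. As $\lambda_{\max}(F(u_{k+1}))=1/2$, we get $f(u_{k+1})\to1/(2e)$.

The scalar factor $\chi$ of (5) at this state therefore has $a\to0$ and $\beta\to1/(2e)$. Since $D>2e$ and $\mathbb E\xi=1$, there is a $\lambda_0>0$, independent of $\alpha$, with

$$\lambda_0<\frac{1-\mathbb Ee^{-\lambda_0D\xi}}{2e}.$$

For small $\alpha$ we get $\chi(\lambda_0)<0<\chi(0)$, so $\chi$ has a positive real root. ∎

## D Global convergence from the prior

In this section, we prove Theorem 4. Let $\Lambda=\log(e+\alpha L)\ge1$.

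**Lemma 8.** *There is a universal $C\ge1$ such that the following holds. If $\alpha\le1$, $J(\theta)\ge-1$, $\|\bar\theta-\theta\|\le\Lambda^{-1/2}$ and $|z|\le C$, then*

$$\big|\mathbb E_{\bar\theta}[R-\alpha\ell_\theta]\big|\le C,\qquad \|g(\theta,\bar\theta,z)\|\le2C^2\sqrt\Lambda,$$

$$\|g(\theta,\bar\theta,z)-\nabla J(\theta)\|\le2C^2\Lambda\,\|\bar\theta-\theta\|.$$

*Proof.* Expectations and $L^p$ norms are under $P_\theta$. Let $M=1+\alpha|\ell_\theta|$. Since $\mathbb Ee^{-\ell_\theta}=1$, we have $P_\theta(\ell_\theta<-t)\le e^{-t}$. Also $\ell_\theta\le L$ and $\alpha\mathbb E\ell_\theta=\mathbb ER-J(\theta)\le2$. These facts give

$$\mathbb EM\le5,\qquad\|M\|_{L^2}\le1+\alpha L+\sqrt2\le e^\Lambda.$$

Write $\bar\theta-\theta=hv$ with $h\ge0$ and $\|v\|=1$, and let $u$ be any unit vector. The variable $U=\langle u,S_\theta\rangle$ is a sum of martingale increments with predictable ranges, whose squares sum to at most $2$ on every trajectory. Hoeffding's lemma gives $\mathbb Ee^{\lambda U}\le e^{\lambda^2/4}$, and so $P_\theta(|U|>t)\le2e^{-t^2}$. The same holds for $W=\langle v,S_\theta\rangle$.

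Let $Y=1+|U|+|W|$. We claim that, for a universal $C\ge1$,

$$\mathbb E\big[M\,Y^je^{Y/\sqrt\Lambda}\big]\le C\Lambda^{j/2},\qquad j=0,1,2.\tag{7}$$

The event $Y\le5\sqrt\Lambda$ contributes at most $5^{j+1}e^5\Lambda^{j/2}$. Its complement has probability at most $4e^{-4\Lambda}$. By Hölder's inequality, the complement contributes at most

$$e^\Lambda\,\|Y^2e^Y\|_{L^4}\,(4e^{-4\Lambda})^{1/4},$$

which is bounded by a universal constant. This proves (7).

The Hessian of $\theta\mapsto\log P_\theta(\tau)$ lies between $-I/2$ and $0$. The likelihood ratio $\rho=P_{\bar\theta}/P_\theta$ thus satisfies $hW-h^2/4\le\log\rho\le hW$. Consequently

$$\rho\le e^{Y/\sqrt\Lambda},\qquad|\rho-1|\le hYe^{Y/\sqrt\Lambda}.$$

Finally, $|R-\alpha\ell_\theta|\le M$ and $|\Delta_{\theta,z}|\le2CM$. Apply (7) with $j=0,1,2$ respectively to

$$\mathbb E[\rho(R-\alpha\ell_\theta)],\qquad\langle u,g\rangle=\mathbb E[\rho\Delta U],\qquad\langle u,g-\nabla J\rangle=\mathbb E[(\rho-1)\Delta U],$$

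where the last identity is (2). ∎

**Proof of Theorem 4.** Take $c=1/(4C^2)$ and $\bar D=c/\Lambda$. Let $m(t)=\int_{t-\bar D}^t\|\dot\theta\|$, which bounds the distance from $\theta(t)$ to every stale parameter in use.

*Ascent.* This step follows the usual argument for delayed gradient methods (Bertsekas and Tsitsiklis, 1989). Consider the maximal initial time interval on which $J(\theta(t))>-1$ and $m(t)<\Lambda^{-1/2}$. The first bound of Lemma 8 does not involve $z$, and it shows that $z$ stays in $[-C,C]$ on this interval. The other two bounds, averaged over $\xi$, give

$$m(t)\le\tfrac12\Lambda^{-1/2},\qquad\|\dot\theta-\nabla J\|\le\frac{m(t)}{2\bar D}.\tag{8}$$

Since $\dot\theta=0$ at negative times, Young's convolution inequality gives $\|m\|_{L^2[0,t]}\le\bar D\|\dot\theta\|_{L^2[0,t]}$. Hence

$$J(\theta(t))-J(\theta(0))\ge\int_0^t\Big(\|\dot\theta\|^2-\frac{m\|\dot\theta\|}{2\bar D}\Big)\ge\frac12\int_0^t\|\dot\theta\|^2.$$

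As $J(\theta(0))\ge0$, neither constraint is ever reached. The speed is bounded, so the solution exists for all time. Since $J\le1$, $\dot\theta$ is square integrable, and by (8) so is $\nabla J(\theta(t))$. In particular, $J(\theta(t))$ converges.

*Boundedness.* We use induction over states in topological order. Fix $s$, and assume that the logits of all earlier states stay bounded. For a stale parameter $\bar\theta$, write $\pi_a$ and $\mu_a$ for the current and stale probabilities at $s$, and let $q_a=\mathbb E_{\bar\theta}[\Delta_{\theta,z}\mid s,a]$. Then

$$g_{s,a}=P_{\bar\theta}(s\in\tau)\Big(\mu_aq_a-\pi_a\sum_b\mu_bq_b\Big).$$

Since $\|\theta-\bar\theta\|\le1$, we have $|\log\pi_\theta-\log\pi_{\bar\theta}|\le2$ at every state and action. The mean of $-\log\pi_\theta$ under $\pi_{\bar\theta}$ at any state is therefore at most an entropy plus $2$.

It follows that $q_a+\alpha\log\pi_a$ is bounded uniformly in time: earlier states are controlled by induction, later states by this entropy bound, and the remaining terms are bounded. The same entropy bound shows that $\sum_b\mu_bq_b$ is bounded. As $\mu_a\ge e^{-2}\pi_a$, we get $g_{s,a}\ge0$ whenever $\pi_a$ is below a positive constant, uniformly over the stale parameters.

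The logits at $s$ sum to zero, so $\pi_a\le e^{\theta(s,a)}$. Each logit is therefore bounded below, and hence also above. This completes the induction.

*Convergence.* The trajectory is bounded and $\liminf\|\nabla J\|=0$, so it has a stationary limit point. At a stationary point with finite logits, the policy gradient formula gives $\pi\propto\pi_{\rm prior}e^{Q^\pi/\alpha}$ at every state, where $Q^\pi$ is the regularized action value. Backward induction yields $\pi=\pi^\star$. Thus $J(\theta(t))\to z^\star$. By compactness and uniqueness of the maximizer, $\theta(t)\to\theta^\star$. The equation for $z$ then gives $z(t)\to z^\star$. ∎

## E Failure of convergence above the critical lag

In this section, we prove Proposition 5. The argument uses the classical idea of slowly oscillating solutions (see Mallet-Paret, 1988).

**The instance.** The initial state has a single action. With probability $1/2$ it terminates with reward $1$. Otherwise it leads, with reward $0$, to a state $s$ whose two actions terminate with rewards $\alpha^2$ and $0$. The prior is uniform. Then $V^\star(s)\in[0,\alpha^2]$, and

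$$n(s)=\tfrac12(1-V^\star(s))>\alpha/2,\qquad f(s)=\tfrac14+O(\alpha^2).$$

Put $a=\alpha f(s)$ and $\beta=n(s)f(s)$. Lemma 6 gives $D_{\rm crit}=8+O(\alpha)$.

The optimal difference of the two logits is $\alpha$. Write the current difference as $\alpha+x(t)$, so that $x=-\alpha$ on $[-D,0]$. Equation (3) takes the form $\dot x=h(x(t),x(t-D),z)$ with $h$ smooth. At $x=0$ both residuals at $s$ equal $V^\star(s)-z$, so, with $\sigma$ the logistic function,

$$h(0,\bar x,z)=-(z-V^\star(s))\big(\sigma(\alpha+\bar x)-\sigma(\alpha)\big).$$

The baseline starts above $1/2$ and tracks a quantity that is at least $(1-\alpha\log2)/2>1/4$. Hence $z>1/4>V^\star(s)$ at all times. We can therefore write

$$\dot x(t)=-p(t)x(t)-q(t)x(t-D),$$

with $p$ and $q$ continuous and $q>0$.

Let $D>D_{\rm crit}$, and suppose for a contradiction that $x(t)\to0$. Then $z\to z^\star$, and $(p,q)\to(a-\beta,\beta)$ by Proposition 1. Let $m(t)=\sup_{u\ge t}|x(u)|$.

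**A weighted average of $x$ must be small.** Let $\lambda_1,\lambda_2$ be the two roots in Lemma 6(b), which are real or complex conjugate. Define

$$c_\lambda(t)=x(t)-\beta\int_0^De^{-\lambda u}x(t-D+u)\,du.$$

Differentiation gives $\dot c_\lambda=\lambda c_\lambda-\chi(\lambda)x+\varepsilon$, where

$$\varepsilon(t)=(a-\beta-p(t))\,x(t)+(\beta-q(t))\,x(t-D).$$

Let $\varphi$ be the divided difference of $c_\lambda$ at $\lambda_1,\lambda_2$, or its derivative in $\lambda$ if the root is double. Then $\dot c_{\lambda_2}=\lambda_2c_{\lambda_2}+\varepsilon$ and $\dot\varphi=\lambda_1\varphi+c_{\lambda_2}$. Both functions are bounded, and both roots have positive real part. Integrating backward from infinity gives

$$|\varphi(t)|\le\frac{\sup_{u\ge t}|\varepsilon(u)|}{\operatorname{Re}\lambda_1\operatorname{Re}\lambda_2}=o\big(m(t-D)\big).\tag{9}$$

On the other hand,

$$\varphi(t)=\beta\int_0^Dk(u)\,x(t-D+u)\,du,\qquad k(u)=\frac{e^{-\lambda_2u}-e^{-\lambda_1u}}{\lambda_1-\lambda_2},$$

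with $k(u)=ue^{-\lambda_1u}$ for a double root. The kernel $k$ is positive on $(0,D]$, because $|\operatorname{Im}\lambda_i|<\pi/D$.

**The same average must be large.** Let $w(t)=x(t)\exp\int_0^tp$, with $w=x$ at negative times. Then $\dot w(t)=-Q(t)w(t-D)$, where $Q$ is positive and tends to a positive limit. If $w$ has a strict constant sign on $[t_0-D,t_0)$ and vanishes at $t_0$, then $|w|$ strictly increases on $[t_0,t_0+D]$. By induction this holds at every zero, and consecutive zeros are more than $D$ apart. Let $C'=\sup_t(|p|+q)$.

*Infinitely many zeros.* Take an arbitrarily late zero, and let $t_1$ maximize $|x|$ after it. Let $t_0$ be the last zero before $t_1$, so that $|x(t_1)|=m(t_0)$. Put $t_2=\max(t_1,t_0+D)$.

There is no zero in $(t_0,t_2]$, and the monotonicity of $|w|$ on $[t_0,t_0+D]$ gives $|x(t_2)|\ge e^{-C'D}m(t_0)$. After time $t_0+D$ we have $|\dot x|\le C'm(t_0)$. With $\delta=\min(D,e^{-C'D}/(2C'))$, it follows that

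$$|x|\ge\tfrac12e^{-C'D}m(t_0)\quad\text{on }[t_2,t_2+\delta].$$

At $t=t_2+\delta$, the window $[t-D,t]$ lies after $t_0$, and $x$ has constant sign on it. Therefore

$$|\varphi(t)|\ge\tfrac12\beta e^{-C'D}\,m(t-D)\int_{D-\delta}^Dk,$$

which contradicts (9).

*Finitely many zeros.* We may assume that $x>0$ eventually. Then $w$ is eventually decreasing, and $Q\ge Q_0>0$ at large times. Thus

$$w(t)\ge w(t)-w(t+D/2)\ge\tfrac12Q_0D\,w(t-D/2).$$

Applying this twice and using the bound on $p$ shows that the values of $x$ on $[t-D,t]$ are within a fixed factor of $x(t)$. Since $x\to0$, there are arbitrarily large $t$ with $x(t)=m(t)$. At these times $\varphi(t)$ is at least a fixed positive multiple of $m(t-D)$, which again contradicts (9). ∎
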